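\documentclass[a4paper,10pt]{article}

\usepackage{amssymb,amsmath}

\newenvironment{dwd}{\par\noindent{\bf Proof.}}{\par\rightline{$\blacksquare$}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lema}{Lemma}

\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{{\mathbb R}}
\def\ls{\leqslant}
\def\gs{\geqslant}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\bB{\mathbf{B}}
\def\bD{\boldsymbol{\Delta}}
\def\ccB{{\cal B}}
\def\ccD{{\cal D}}
\def\ccU{{\cal U}}
\def\HS{\mathrm{HS}}
\def\op{\mathrm{op}}
\def\tr{\mathop{\mathrm{tr}}}
\def\diag{\mathop{\mathrm{diag}}}

\begin{document}

\title{\bf Suprema of quadratic forms in regular variables via truncated chaining
\footnote{{\bf Subject classification:} 60G17, 60E15}
\footnote{{\bf Keywords and phrases:} chaining, chaos of order two, log-concave tails, Weibull tails}}
\author{Claude}
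\date{Autonomous unpublished manuscript}

\maketitle
\begin{abstract}
We determine, up to constants depending on $\kappa$, the expected maximum of any finite family of bilinear forms in independent symmetric variables with regular moments, $\|\xi\|_{2p}\ls\kappa\|\xi\|_p$. This covers all log-concave and all Weibull tails. Every such process splits into a part controlled by chaining with two distances and a part dominated pointwise by a product of two suprema of first order. It follows that a union bound over scalar tests always gives the right order. The splitting depends on the size of the variables. For identically distributed variables with all moments finite, regularity is necessary for it, and among regular laws a splitting of the matrices alone works exactly for the subgaussian ones. We deduce two-sided estimates for suprema of centered sums of squares.
\end{abstract}

\section{Introduction}

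Bednorz \cite{Bed} estimated suprema of centered sums of squares by cutting each function in two. One piece is treated by chaining with the Bernstein inequality, and the other by the Cauchy--Schwarz inequality, which ignores cancellation. His theorem, like those of \cite{MPT} and \cite{KMR}, is an upper bound in a subgaussian setting. We ask whether an argument of this kind can always be made sharp. We also ask what replaces it for heavier tails, such as the log-concave tails that motivate the use of two distances in \cite{Bed}.

We answer both questions for bilinear forms $\la X,AY\ra$, where $A$ runs through an arbitrary finite set of matrices and the coordinates of $X,Y$ are independent, symmetric and have regular moments. Chaining with two distances and domination by a product together give the exact order of the expected maximum, provided that the matrix used for chaining may depend on the size of the variables it multiplies (Theorem \ref{thm1}). This leads to a formula in which no expectation of a supremum remains (Theorem \ref{thm2}). For identically distributed variables with all moments finite, regularity cannot be dropped. The dependence on the size cannot be dropped either, unless the variables are subgaussian (Theorem \ref{thm3}). Thus the natural conjecture, that one can split the set of matrices, is false already for exponential variables.

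For linear forms the corresponding results are the majorizing measure theorem \cite{Tal}, the Bernoulli theorem \cite{BL} and their extensions \cite{BM}, \cite{HWW}. For Gaussian chaos both the chaining bound and the product bound are discussed by Talagrand \cite[Section 15.1]{Tal}, who asks for the most general way of bounding such a process. The general geometric lower bounds that we know from the literature, see \cite{Tal} and \cite{BMM}, do not match these upper bounds. Moments of a single chaos are studied in \cite{Lat} and \cite{Mel}. Moments of Banach-valued chaoses are estimated in \cite{Zha} in terms of expected suprema, which are the quantities studied here.

We begin with random signs, where we split off a remainder of small nuclear norm. Next we prove that such a remainder stays small under every coupling of the two sets of variables. Duality then gives the product bound. Besides the Bernoulli theorem, the main outside tools are two results of Hua, Song and Tudose \cite{HST}. We end with the necessity of the assumptions and with sums of squares.

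\section{Two distance control of increments}

We call a symmetric random variable $\xi$ {\em regular} if
\begin{equation}\label{reg}
\|\xi\|_{2p}\ls\kappa\|\xi\|_p<\infty\;\;\mbox{for all}\;p\gs1.
\end{equation}
Variables with log-concave tails are regular with a universal $\kappa$. Those with $\P(|\xi|>u)=\exp(-u^r)$, $r>0$, are regular with $\kappa=\kappa(r)$. Except in Section \ref{necessity}, $X_1,\dots,X_m,Y_1,\dots,Y_m$ are independent, have variance one and are regular with a common $\kappa$. Their laws may differ. For a finite set $T$ of real $m\times m$ matrices let
$$
S(T)=\E\max_{A\in T}|\la X,AY\ra|,\qquad b(T)=\E\max_{A\in T}|\la\ve,A\ve'\ra|,
$$
where $\ve,\ve'$ consist of independent random signs.

The letter $L$ denotes universal constants and $C$ constants that depend on $\kappa$. Neither depends on $m$ or $T$. We write $|x|,|x|_1,|x|_\infty$ for the $\ell_2,\ell_1,\ell_\infty$ norms and $\|A\|_{\HS},\|A\|_{\op},\|A\|_*$ for the Hilbert--Schmidt, operator and nuclear norms. Since $\E|X_i|\gs1/\kappa$, the inequalities of Jensen and Khintchine give
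\begin{equation}\label{basic}
b(T)\ls\kappa^2S(T),\qquad\max_{A\in T}\|A\|_{\HS}\ls Lb(T).
\end{equation}
We may and do assume that $b(T)>0$.
\smallskip

\noindent
A {\em chain} for a finite subset $\ccB$ of a linear space is a representation of each $t\in\ccB$ as a finite sum $\sum_{n\gs0}\Delta_n(t)$, where $\Delta_n$ takes at most $\exp(2^{n+2})$ values. If a process $Z_t$ is linear in $t$, the Markov inequality and the union bound give
\begin{equation}\label{chain}
\E\max_{t\in\ccB}|Z_t|\ls L\max_{t\in\ccB}\sum_n\|Z_{\Delta_n(t)}\|_{2^n}.
\end{equation}
Given two norms on the space, put
$$
\Gamma(\ccB)=\gamma_2(\ccB\cup\{0\},\|\cdot\|_{(2)})+\gamma_1(\ccB\cup\{0\},\|\cdot\|_{(1)}),
$$
where $\gamma_1,\gamma_2$ are Talagrand's functionals. If $\|Z_t\|_p\ls\sqrt p\|t\|_{(2)}+p\|t\|_{(1)}$ for all $t$ and $p\gs1$, then $\E\max_{\ccB}|Z_t|\ls L\Gamma(\ccB)$, see \cite{Tal}. Taking the partial sums of a chain as nets we get
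\begin{equation}\label{gamma}
\Gamma(\ccB)\ls L\max_{t\in\ccB}\sum_n\big(2^{n/2}\|\Delta_n(t)\|_{(2)}+2^n\|\Delta_n(t)\|_{(1)}\big).
\end{equation}

Beyond the subgaussian case $\la X,AY\ra$ does not satisfy the Bernstein inequality, so we truncate it. The {\em level} of $s\in\R$ is $\ell(s)=\min\{k\gs0:|s|\ls2^k\}$. For a sequence of matrices $\bB=(B_k)_{k\gs0}$ define
$$
Z_{\bB}(x,y)=\sum_{i,j}B_{\ell(x_i)\vee\ell(y_j)}(i,j)\,x_iy_j,
$$
$$
\|\bB\|_{(2)}=\sup_k\|B_k\|_{\HS},\qquad\|\bB\|_{(1)}=\sup_k8^k\|B_k\|_{\op}.
$$
The function $Z_{\bB}$ becomes bilinear on a larger space. An {\em array} is a family $u=(u_{ik})_{i\ls m,k\gs0}$, and $u_k\in\R^m$ is its $k$-th {\em layer}. Let
$$
\hat x_{ik}=2^{-k}x_i1_{\ell(x_i)=k},\qquad\Sigma u=\sum_k2^ku_k,\qquad
\hat Z_{\bB}(u,v)=\sum_{k,l}2^{k+l}\la u_k,B_{k\vee l}v_l\ra.
$$
Then $\Sigma\hat x=x$ and $Z_{\bB}(x,y)=\hat Z_{\bB}(\hat x,\hat y)$. The numbers $\delta_{ik}=\P(\ell(X_i)\gs k)$ satisfy
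\begin{equation}\label{delta}
\delta_{ik}\ls(2^{1-k}\|X_i\|_r)^r\ls C(\kappa,r)2^{-rk}\;\;\mbox{for all}\;r\gs2.
\end{equation}
Put $\eta_k=2^{-6k}$.

\begin{lema}\label{bern}
Let $u,v$ be random arrays, each with finitely many nonzero layers, such that $|u_{ik}|,|v_{ik}|\ls h$ and $\E u_{ik}^2,\E v_{ik}^2\ls h^2\eta_k^2$. Suppose that every layer of either array has independent symmetric coordinates, both unconditionally and conditionally on the other array. Then for $p\gs1$
$$
\|\hat Z_{\bB}(u,v)\|_p\ls Lh^2\big(\sqrt p\|\bB\|_{(2)}+p\|\bB\|_{(1)}\big).
$$
\end{lema}
\begin{dwd}
Let $k\ls l$. Apply the Hoeffding inequality conditionally on $v$, and then Talagrand's concentration inequality for convex Lipschitz functions \cite{Led}. This gives
$$
\|\la u_k,B_lv_l\ra\|_p\ls Lh\sqrt p\,\big\||B_lv_l|\big\|_p\ls Lh^2\big(\eta_l\sqrt p\|B_l\|_{\HS}+p\|B_l\|_{\op}\big).
$$
The case $k>l$ is symmetric. We sum these bounds, using $\sum_{k\vee l=n}2^{k+l}\ls4^{n+1}$.
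\end{dwd}
By (\ref{delta}) the lemma applies to $\hat X,\hat Y$. Hence for every finite set $\ccB$ of sequences
\begin{equation}\label{upper}
\E\max_{\bB\in\ccB}|Z_{\bB}(X,Y)|\ls C\,\Gamma(\ccB).
\end{equation}

\section{The decomposition for random signs}

In this section we construct the sequences $\bB$. They depend on $T$ but not on the laws of the variables. We use the theorem of Bednorz and Lata\l a \cite{BL}: every finite $U\subset\R^m$ is contained in a sum $U_1+U_2$ with
\begin{equation}\label{BL}
\sup_{t\in U_1}|t|_1+\gamma_2(U_2,|\cdot|)\ls L\,\E\max_{t\in U}\la t,\ve\ra.
\end{equation}
For a matrix $B$ with singular values $s_1(B)\gs s_2(B)\gs\dots$ let
$$
\varphi(B)=\sum_i\min\{s_i(B)^2,1\}=\min_R\big(\mathrm{rank}\,R+\|B-R\|_{\HS}^2\big).
$$
The second formula shows that $\varphi(B_1+\dots+B_r)\ls r\sum_j\varphi(B_j)$. For a vector $v$ we write $\varphi(v)=\varphi(\diag v)$.

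\begin{lema}\label{small}
There is a universal $c>0$ such that $\E e^{-\varphi(B\ve)}\ls e^{-c\varphi(B)}$ for every $B$.
\end{lema}
\begin{dwd}
Let $P$ be a diagonal matrix whose diagonal entries are independent and uniform on $\{0,1\}$. Then
$$
e^{-\varphi(v)}\ls\prod_i\frac{1+e^{-v_i^2}}2=\E_Pe^{-|Pv|^2}.
$$
Fix $P$ and put $H=B^TPB$, $M=H(\mathrm{Id}+H)^{-1}$. We have $|PB\ve|^2\gs\la M\ve,\ve\ra\gs0$, $\|M\|_{\op}\ls1$ and $\|M\|_{\HS}^2\ls\tr M$. By the Hanson--Wright inequality \cite{RV}, for a small universal $t\in(0,1)$,
$$
\E_\ve e^{-|PB\ve|^2}\ls\E_\ve e^{-t\la M\ve,\ve\ra}\ls e^{-t\tr M+Lt^2\tr M}\ls e^{-\frac t2\tr M}.
$$
Since $B^TB-H$ is positive semidefinite, $\tr M\gs\sum_iP_{ii}R_{ii}$, where $R=B(\mathrm{Id}+B^TB)^{-1}B^T$. Here $0\ls R_{ii}\ls1$ and $\tr R\gs\varphi(B)/2$. It remains to average over $P$, using $(1+e^{-y})/2\ls e^{-y/4}$ for $0\ls y\ls1$.
\end{dwd}

For a probability measure $\mu$ on $T$ define
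$$
H_\mu(A,s)=-\log\sum_{A'\in T}\mu(A')e^{-c\varphi(s(A-A'))},\qquad J_\mu(A)=\int_0^\infty H_\mu(A,s)\frac{ds}{s^2}.
$$
Functionals of this form, together with the minimax argument below, appear in the Euclidean setting in the work of Liu \cite{Liu}, see also \cite{PZ}. The idea of averaging a majorizing measure bound over a conditioning is taken from \cite{BM}.

\begin{lema}\label{measure}
There is $\mu$ such that $J_\mu(A)\ls Lb(T)$ for all $A\in T$.
\end{lema}
\begin{dwd}
The function $\mu\mapsto J_\mu(A)$ is finite, continuous and convex. By the minimax theorem it suffices to show that $\sum_A\mu(A)J_\mu(A)\ls Lb(T)$ for every $\mu$. Lemma \ref{small} and the Jensen inequality give $H_\mu(A,s)\ls\E_{\ve'}h(A,s)$, where
$$
h(A,s)=-\log\sum_{A'}\mu(A')e^{-\varphi(s(A-A')\ve')}.
$$
Fix $\ve'$ and let $b'=\E_\ve\max_A|\la\ve,A\ve'\ra|$. By (\ref{BL}) we can write $A\ve'=v_A+t_A$ with $|v_A|_1\ls Lb'$, and find increasing partitions ${\cal A}_n$ of $T$ with $|{\cal A}_0|=1$, $|{\cal A}_n|\ls2^{2^n}$ and
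$$
\sum_n2^{n/2}D_n(A)\ls Lb'.
$$
Here $D_n(A)$ is the diameter, for the distance $|t_A-t_{A'}|$, of the cell of ${\cal A}_n$ containing $A$.

Let $n(A,s)$ be the first $n$ such that $s^2D_n(A)^2\ls2^n$. The cells stopped at these times form a partition of $T$. If $A$ lies in a cell $E$ of this partition and $\mu(E)>0$, then
$$
h(A,s)\ls\log\frac1{\mu(E)}+\sum_{A'\in E}\frac{\mu(A')}{\mu(E)}\varphi(s(A-A')\ve').
$$
Writing ${\cal H}(s)$ for the entropy of the partition under $\mu$, we obtain
$$
\sum_A\mu(A)h(A,s)\ls{\cal H}(s)+\sum_A\mu(A)\big(3s^2D_{n(A,s)}(A)^2+6\varphi(sv_A)\big).
$$
We integrate this against $s^{-2}ds$. For the last term, $\int_0^\infty\varphi(sv)s^{-2}ds=2|v|_1$. For $s\ls1/D_0$ the partition is trivial, and the first two terms contribute at most $3D_0$. For larger $s$ all $n(A,s)$ are positive. The weights $2^{-2^n-n}$, given to the cells stopped at time $n$, then have sum at most one, so ${\cal H}(s)\ls2\sum_A\mu(A)2^{n(A,s)}$. Since $n(A,s)=n\gs1$ forces $s>2^{(n-1)/2}/D_{n-1}(A)$, the first two terms contribute at most $L\sum_A\mu(A)\sum_n2^{n/2}D_n(A)$ in this range. The total is at most $Lb'$, and $\E b'=b(T)$.
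\end{dwd}

Fix a singular value decomposition of every matrix. Let $[B]_r$ be $B$ with its $r$ largest singular values replaced by zero. Observe that
\begin{equation}\label{trim}
\varphi(B/\lambda)\ls r\;\;\mbox{implies}\;\;\|[B]_r\|_{\op}\ls\lambda,\;\;\|[B]_r\|_{\HS}\ls\sqrt r\lambda.
\end{equation}

\begin{prop}\label{pro1}
There are matrices $\Delta_n(A)$, $A\in T$, $n\gs0$, which vanish for large $n$, such that $\Delta_n$ takes at most $\exp(2^{n+2})$ values and for all $A\in T$
$$
\sum_n2^{n/2}\|\Delta_n(A)\|_{\HS}\ls Lb(T).
$$
Moreover, for every integer $\theta\gs1$ the matrices $\Delta_n^\theta=[\Delta_n]_{\theta^22^n}$ satisfy
$$
\sum_n2^n\|\Delta^\theta_n(A)\|_{\op}\ls\frac L\theta b(T),\qquad\Big\|A-\sum_n\Delta_n^\theta(A)\Big\|_*\ls L\theta b(T).
$$
\end{prop}
\begin{dwd}
Let $b(T)=1$ and take $\mu$ from Lemma \ref{measure}. Let $\lambda_n=\lambda_n(A)$ be the least $\lambda\gs4^{-n}$ with $H_\mu(A,1/\lambda)\ls2^n$. This sequence is nonincreasing. If $\lambda_n>4^{-n}$, then $H_\mu(A,s)>2^n$ for all $s>1/\lambda_n$. Therefore
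\begin{equation}\label{lambda}
\sum_{n\gs0}2^n\lambda_n(A)\ls2+2J_\mu(A)\ls L.
\end{equation}
The set $E_n(A)=\{A':c\varphi((A-A')/\lambda_n(A))\ls2^{n+1}\}$ has measure at least $e^{-2^n}-e^{-2^{n+1}}\gs e^{-2^{n+1}}$. Go through $T$ in order of increasing $\lambda_n(A)$, and select $A$ if $E_n(A)$ is disjoint from the sets of the points selected earlier. At most $\exp(2^{n+1})$ points are selected. For each $A$ there is a selected point $\pi_nA$ such that $\lambda_n(\pi_nA)\ls\lambda_n(A)$ and $E_n(\pi_nA)$ meets $E_n(A)$.

Put $\pi_{-1}A=0$, and let $\lambda_{-1}$ be a universal constant exceeding all $\lambda_0(A)$ and $\|A\|_{\HS}$. Then for a universal integer $K$ and all $n\gs0$
$$
\varphi\Big(\frac{A-\pi_nA}{\lambda_n}\Big)\ls K2^n,\qquad\varphi\Big(\frac{\pi_nA-\pi_{n-1}A}{\lambda_{n-1}}\Big)\ls K2^n.
$$
Define $\Delta_n(A)=[\pi_nA-\pi_{n-1}A]_{K2^n}$. It depends only on the pair $(\pi_nA,\pi_{n-1}A)$, and it vanishes once $K2^n\gs m$. The first claim follows from (\ref{trim}) and (\ref{lambda}).

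Let $N=A-\sum_n\Delta_n(A)$. For every $n\gs0$ the matrix $N$ differs from
$$
[A-\pi_nA]_{K2^n}-\sum_{k>n}\Delta_k(A)
$$
by a matrix of rank less than $3K2^n$. By (\ref{trim}), $s_i(N)\ls2\sum_{k\gs n}\lambda_k$ for $i\gs3K2^n$. Also $\|N\|_{\op}\ls L$. Summing over dyadic blocks of indices and using (\ref{lambda}) we get $\|N\|_*\ls L$. The remaining claims follow from
$$
\|\Delta_n^\theta\|_{\op}\ls\theta^{-1}2^{-n/2}\|\Delta_n\|_{\HS},\qquad\|\Delta_n-\Delta_n^\theta\|_*\ls\theta2^{n/2}\|\Delta_n\|_{\HS}.
$$
\end{dwd}

At level $k$ we use $\theta=8^k$. That is, we let $\bD_n(A)=(\Delta_n^{8^k}(A))_{k\gs0}$ and $\bB(A)=(B_k(A))_{k\gs0}=\sum_n\bD_n(A)$. Then
\begin{equation}\label{B1}
\sum_n\big(2^{n/2}\|\bD_n(A)\|_{(2)}+2^n\|\bD_n(A)\|_{(1)}\big)\ls Lb(T),
\end{equation}
\begin{equation}\label{B2}
\|A-B_k(A)\|_*\ls L8^kb(T),\qquad\|A-B_k(A)\|_{\HS}\ls Lb(T).
\end{equation}
What is left of the process is measured by
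$$
\Psi(u,v)=\max_{A\in T}\Big|\sum_{k,l}2^{k+l}\la u_k,(A-B_{k\vee l}(A))v_l\ra\Big|,
$$
which is a seminorm in each variable.

\section{The coupling inequality}

We now show that independence of $u$ and $v$ is not needed to bound $\Psi(u,v)$. Write $\xi\prec\xi'$ if $\E f(\xi)\ls\E f(\xi')$ for all convex $f$. This order is preserved by linear maps and by forming vectors with independent coordinates. The vectors on a given probability space that are dominated by $\xi'$ form a convex set. We also use the contraction principle: if the laws of $\xi,\xi'$ are invariant under changes of signs of the coordinates and $|\xi_i|\ls|\xi'_i|$ in some coupling, then $\xi\prec\xi'$.

\begin{lema}\label{dom}
(a) If $e$ is a centered random vector with $|e|_\infty\ls1$ and $\|\la t,e\ra\|_p\ls\sqrt p|t|$ for all $t$ and $p\gs1$, then $e\prec L\ve$.

\noindent
(b) If $\xi$ is regular, $\xi'$ is symmetric and $\|\xi'\|_p\ls\|\xi\|_p$ for all $p\gs1$, then $\xi'\prec C\xi$.
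\end{lema}
\begin{dwd}
(a) We tensorize, as is done for Gaussian vectors in \cite{Liu} and \cite{vH}. It suffices to consider $f=\max_j(\la t_j,\cdot\ra-r_j)$ with finitely many $j$. Let $j(e)$ attain the maximum at $e$ and let $\bar r=\E r_{j(e)}$. For $\rho>0$ put
$$
U_n=\Big\{(t_{j_1},\dots,t_{j_n}):\;\frac1n\sum_lr_{j_l}\ls\bar r+\rho\Big\}.
$$
The vector $e^{(n)}$ formed by $n$ independent copies of $e$ is bounded by one and subgaussian with a universal constant. So (\ref{BL}) and chaining give
$$
\frac1n\E\max_{t\in U_n}\la t,e^{(n)}\ra\ls\frac1n\E\max_{t\in U_n}\la t,L\ve^{(n)}\ra\ls\E f(L\ve)+\bar r+\rho.
$$
By the law of large numbers the lower limit of the left side is at least $\E\la t_{j(e)},e\ra=\E f(e)+\bar r$. Let $\rho\to0$.

(b) By the Paley--Zygmund inequality $\P(|\xi|\gs\|\xi\|_p/2)\gs e^{-q}$, where $q=2p\log(2\kappa)$. On the other hand $\P(|\xi'|>e\|\xi\|_q)\ls e^{-q}$ and $\|\xi\|_q\ls C\|\xi\|_p$. This proves
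$$
\P(|\xi'|>Cu)\ls C\,\P(|\xi|\gs u)
$$
for $\|\xi\|_1\ls2u<\|\xi\|_\infty$. For smaller $u$ the right side is at least one, and for larger $u$ the left side vanishes. Let $\vartheta$ be an independent $\{0,1\}$-valued variable with mean $1/C$. Then $\xi'/C\prec\vartheta\xi'\prec C\xi$.
\end{dwd}

The next fact is due to Hua, Song and Tudose \cite[Proposition 3.3]{HST}.

\begin{lema}\label{hst}
Let $G$ be a centered integrable random vector with a density. Let $\omega$ take finitely many values and let $t(\omega)\prec G/2$. There is a coupling of $\omega$ and $G$ in which $\E(G|\omega)=t(\omega)$ and the conditional law of $G$ given $\omega$ has a log-concave density with respect to the law of $G$.
\end{lema}

(In \cite{HST} one conditions on $t(\omega)$. We take $\omega$ and $G$ conditionally independent given $t(\omega)$.) Our $G$ will have independent coordinates of two kinds: standard normal variables $g$, and standard normal variables $\zeta$ conditioned to lie in $[-1,1]$. Note that $\ve\prec3\zeta$. The conditional laws are then $1$-uniformly log-concave. Hence, see \cite{Led},
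\begin{equation}\label{poinc}
\mathrm{Var}(f(G)|\omega)\ls\E(|\nabla f(G)|^2|\omega),\qquad\P(|G_j-t_j(\omega)|\gs r|\omega)\ls2e^{-r^2/2}.
\end{equation}

The layers of $\hat X$ are sparse and far from log-concave, so we model them by functions of Gaussian variables. Fix an integer $k_*\gs0$ and $0<\beta\ls1$. From now on $C$ may depend on $\beta$, but not on $k_*$. Let $I=\{(i,k):k\ls k_*,\;\delta_{ik}>0\}$. For $(i,k)\in I$ define
$$
a_{ik}=\beta\sqrt{1+\log(1/\delta_{ik})},\qquad\sigma_{ik}=\mathrm{sgn}(g_{ik})1_{|g_{ik}|>a_{ik}},\qquad W_{ik}=\sigma_{ik}+\eta_k\ve_{ik},
$$
with all $g_{ik},\ve_{ik}$ independent. These arrays are zero outside $I$. Products of arrays are taken entrywise, and $\eta_{ik}=\eta_k$. Primes denote the corresponding objects for $Y$. By (\ref{delta})
\begin{equation}\label{q}
\P(\sigma_{ik}\ne0)\ls q_{ik}:=2\exp(-a_{ik}^2/1152)\ls2\delta_{ik}^{\beta^2/1152}\ls C2^{-28k}.
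\end{equation}
Let $\tilde x$ be the restriction of $\hat x$ to $I$, and let $x^>=x-\Sigma\tilde x$.

\begin{lema}\label{model}
We have $\tilde X\prec C\sigma$, $\;a\sigma\prec g$, $\;\sigma\prec W$ and $\eta\ve\prec W$.
\end{lema}
\begin{dwd}
The last three relations follow from the contraction principle and the Jensen inequality. For the first, note that
$$
\delta_{ik}/L\ls\P(\sigma_{ik}\ne0)\ls\P(|g_{ik}|>\beta)<1.
$$
By (\ref{q}) the sum of these probabilities over $k$ is at most $C$. So with probability at least $\delta_{ik}/C$ the entry $\sigma_{ik}$ is the only nonzero entry of its row. Let $\vartheta_i$ be independent $\{0,1\}$-valued variables with mean $1/C$. Each row of $\tilde X$ has at most one nonzero entry, so there is a coupling with $|\vartheta_i\tilde X_{ik}|\ls|\sigma_{ik}|$ for all $(i,k)$. Thus $\tilde X/C\prec(\vartheta_i\tilde X_{ik})\prec\sigma$.
\end{dwd}

\begin{prop}\label{pro2}
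For every coupling of $W$ and $W'$ we have $\E\Psi(W,W')\ls CS(T)$.
\end{prop}
\begin{dwd}
Extend the coupling to $\omega=(\sigma,\ve,\sigma',\ve')$. Let $R\gs3$ be a constant to be chosen. Let $\ccU$ be the set of random arrays
$$
u=\alpha\sigma+R\eta w,\qquad\alpha\in\{0,1\},\;\;w=w(\omega)\prec\zeta,
$$
and define $\ccU'$ likewise. Then $W\in\ccU$ and $W'\in\ccU'$. All these arrays are uniformly bounded, so
$$
\Lambda=\sup_{u\in\ccU,\,v\in\ccU'}\E\Psi(u,v)<\infty.
$$
We show that $\Lambda\ls CS(T)+\Lambda/2$.

Fix $u\in\ccU$ and $v\in\ccU'$. Let $G=(g,\zeta,g',\zeta')$ be a new vector with independent coordinates, and let
$$
t(\omega)=\tfrac18(\alpha a\sigma,\,w,\,\alpha'a'\sigma',\,w').
$$
Each of the four blocks of $8t(\omega)$, completed by zeros, is dominated by $G$. By convexity $t(\omega)\prec G/2$, and we couple $\omega$ with $G$ as in Lemma \ref{hst}. Let $\psi$ be the odd function equal to $0$ on $[0,1/3]$, equal to $1$ on $[2/3,\infty)$ and affine in between. Put
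$$
V_{ik}=\psi(8g_{ik}/a_{ik})+8R\eta_k\zeta_{ik},
$$
and define $V'$ likewise. The arrays $V$ and $V'$ are independent.
\smallskip

\noindent
{\em The independent pair.} By (\ref{q}) the first term of $V_{ik}$ is nonzero with probability at most $q_{ik}$, so Lemma \ref{bern} applies to $V,V'$. Together with (\ref{chain}) and (\ref{B1}) it gives
\begin{equation}\label{ZV}
\E\max_A|\hat Z_{\bB(A)}(V,V')|\ls CS(T).
\end{equation}
The coordinates of $\Sigma V$ are independent and symmetric. Using (\ref{q}), and (\ref{delta}) with $r=2304p/\beta^2$, we get
$$
\|(\Sigma V)_i\|_p\ls C+2\sum_k2^k\min\{1,(2^{1-k}\|X_i\|_r)^2\}\ls C\|X_i\|_r\ls C\|X_i\|_p.
$$
By Lemma \ref{dom}(b), $\Sigma V\prec CX$ and $\Sigma V'\prec CY$. Hence $\E\max_A|\la\Sigma V,A\Sigma V'\ra|\ls CS(T)$, and with (\ref{ZV}) we obtain $\E\Psi(V,V')\ls CS(T)$.
\smallskip

\noindent
{\em Conditional covariances.} Given $\omega$, the variable $8g_{ik}/a_{ik}$ has mean $\alpha\sigma_{ik}\in\{0,\pm1\}$. By (\ref{poinc}) it lies within $1/3$ of this mean with probability at least $1-q_{ik}$. On that interval $\psi$ is constant and equal to $\alpha\sigma_{ik}$. Since $a_{ik}\gs\beta$, the first inequality in (\ref{poinc}) yields
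$$
\mathrm{Var}(\la s,V_k\ra|\omega)\ls\sum_is_i^2\big((24/\beta)^2q_{ik}+64R^2\eta_k^2\big)\ls C\eta_k^2|s|^2,
$$
and the same holds for $V'$. By the singular value decomposition, for any matrix $N$
$$
\big|\E(\la V_k,NV_l'\ra|\omega)-\la\E(V_k|\omega),N\E(V'_l|\omega)\ra\big|\ls C\eta_k\eta_l\|N\|_*.
$$
We take $N=A-B_{k\vee l}(A)$ and use (\ref{B2}). As $\sum_{k,l}2^{k+l}\eta_k\eta_l8^{k\vee l}<\infty$, it follows that
\begin{equation}\label{means}
\E\Psi(\E(V|\omega),\E(V'|\omega))\ls\E\Psi(V,V')+CS(T)\ls CS(T).
\end{equation}

\noindent
{\em Conditional means.} We have $\E(V|\omega)=u+e$, where
$$
e_{ik}=\E(\psi(8g_{ik}/a_{ik})|\omega)-\alpha\sigma_{ik}.
$$
The constants in this step do not depend on $R$. Fix $k$ and put $\rho=2^{-7k}$. The vector $e_k$ is centered, and $|e_{ik}|\ls2q_{ik}\ls C\rho^2$. Each of the vectors $(\psi(8g_{ik}/a_{ik}))_i$ and $\sigma_k$ has independent symmetric coordinates, bounded by one, with variances at most $C\rho^4$. The inequalities of Bernstein and Jensen therefore give the second of the bounds
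$$
|\la s,e_k\ra|\ls C\rho^2|s|_1,\qquad\|\la s,e_k\ra\|_p\ls C(\rho^2\sqrt p|s|+p|s|_\infty).
$$
Let $|s|=1$. The coordinates with $|s_i|>\rho/\sqrt p$ have $\ell_1$ norm at most $\sqrt p/\rho$. We apply the first bound to them and the second to the others, and get $\|\la s,e_k\ra\|_p\ls C\rho\sqrt p$.

By Lemma \ref{dom}(a), $e_k/\eta_k\prec C_02^{-k}\zeta_k$ for some $C_0=C_0(\kappa,\beta)\gs1$. By convexity $e/\eta\prec2C_0\zeta$. We now choose $R=20C_0$, so that $10e\in\ccU$. In the same way $\E(V'|\omega)=v+e'$ with $10e'\in\ccU'$. Finally
$$
\Psi(u,v)\ls\Psi(u+e,v+e')+\Psi(e,v)+\Psi(u,e')+\Psi(e,e'),
$$
so (\ref{means}) gives $\E\Psi(u,v)\ls CS(T)+\frac{21}{100}\Lambda$.
\end{dwd}

\section{The decomposition for regular variables}

A bound that holds for all couplings is a pointwise bound by a product.

\begin{lema}\label{dual}
Let $W,W'$ be finitely valued random vectors whose values span the respective spaces. Let $\Psi$ be a seminorm in each variable, and suppose that $\E\Psi(W,W')\ls1$ for every coupling. Then there are polyhedral norms with $\E\|W\|\ls2$, $\E\|W'\|'\ls2$ and $\Psi(u,v)\ls\|u\|\,\|v\|'$ for all $u,v$.
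\end{lema}
\begin{dwd}
By Kantorovich duality there are functions $f,f'$ on the two supports with $\Psi(u,v)\ls f(u)+f'(v)$ and $\E f(W)+\E f'(W')\ls1$. Since $\min f+\min f'\gs0$, we may shift them so that both are nonnegative. Let the unit ball of $\|\cdot\|$ be the convex hull of the points $\pm u/(1+f(u))$, and define $\|\cdot\|'$ likewise. Then $\|W\|\ls1+f(W)$. Since $f+f'\ls(1+f)(1+f')$, we have $\Psi\ls1$ on pairs of generating points, and hence on the product of the balls.
\end{dwd}

The truncated linear forms and their suprema are
$$
z_w(x)=\sum_iw_{i,\ell(x_i)}x_i,\qquad F_U(x)=\max_{w\in U}|z_w(x)|,
$$
where $U$ is a finite set of bounded arrays. Thus $F_U(X)$ is the supremum of a process of first order, that is, of sums of independent variables. Define
$$
\ccD(T)=\inf\big\{\Gamma(\ccB)+\E F_U(X)\,\E F_{U'}(Y)\big\},
$$
where the infimum is over finite sets $\ccB,U,U'$ such that for each $A\in T$ there is $\bB\in\ccB$ with
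\begin{equation}\label{adm}
|\la x,Ay\ra-Z_{\bB}(x,y)|\ls F_U(x)F_{U'}(y)\;\;\mbox{for all}\;x,y\in\R^m.
\end{equation}

\begin{theo}\label{thm1}
Let $X_1,\dots,X_m,Y_1,\dots,Y_m$ be independent symmetric variables of variance one that satisfy (\ref{reg}). Then for every finite set $T$ of $m\times m$ matrices
$$
C^{-1}\ccD(T)\ls\E\max_{A\in T}|\la X,AY\ra|\ls C\,\ccD(T),
$$
where $C$ depends only on $\kappa$.
\end{theo}
\begin{dwd}
The right inequality follows from (\ref{upper}) and the independence of $X$ and $Y$. For the left one take $\ccB=\{\bB(A):A\in T\}$. By (\ref{gamma}), (\ref{B1}) and (\ref{basic}) we have $\Gamma(\ccB)\ls CS(T)$.

Let $\beta=1$, and choose $k_*$ so large that $\E|X^>|_1$ and $\E|Y^>|_1$ are at most $1/m$. Proposition \ref{pro2} and Lemma \ref{dual} give polyhedral norms on $\R^I$ and $\R^{I'}$ such that
\begin{equation}\label{norms}
\Psi(u,v)\ls CS(T)\|u\|\,\|v\|',\qquad\E\|W\|\ls2,\qquad\E\|W'\|'\ls2.
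\end{equation}
Put
$$
F(x)=\|\tilde x\|+m^{-1}|x|_1+m|x^>|_1,
$$
and define $F'$ likewise. Both functions have the form $F_U$. By Lemma \ref{model}, $\E F(X)\ls C$ and $\E F'(Y)\ls C$. By (\ref{B2}) all entries of $A-B_k(A)$ are bounded by $CS(T)$. Therefore
\begin{align*}
|\la x,Ay\ra-Z_{\bB(A)}(x,y)|&\ls\Psi(\tilde x,\tilde y)+CS(T)\big(|x^>|_1|y|_1+|x|_1|y^>|_1\big)\\
&\ls CS(T)F(x)F'(y).
\end{align*}
\end{dwd}

For subgaussian variables the same proof works without truncation.

\begin{coro}\label{subg}
Suppose in addition that $\|X_i\|_p,\|Y_i\|_p\ls K\sqrt p$ for all $i$ and $p\gs1$. Then, up to constants depending on $\kappa$ and $K$, $S(T)$ equals the infimum of
$$
\gamma_2(T_1\cup\{0\},\|\cdot\|_{\HS})+\gamma_1(T_1\cup\{0\},\|\cdot\|_{\op})+\E\|X\|\,\E\|Y\|'
$$
over finite sets $T_1,T_2$ of matrices and pairs of norms on $\R^m$ such that
\begin{equation}\label{lin}
T\subset T_1+T_2,\qquad|\la x,Ny\ra|\ls\|x\|\,\|y\|'\;\;\mbox{for all}\;N\in T_2,\;x,y\in\R^m.
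\end{equation}
\end{coro}
\begin{dwd}
The Hanson--Wright inequality gives $\|\la X,BY\ra\|_p\ls LK^2(\sqrt p\|B\|_{\HS}+p\|B\|_{\op})$, and hence the upper bound on $S(T)$. For the converse take $T_1=\{B_0(A):A\in T\}$, and replace every $B_k(A)$ by $B_0(A)$ in the definition of $\Psi$. Proposition \ref{pro2} remains true. Indeed, only (\ref{ZV}) is affected, and it now follows from the Hanson--Wright inequality, because $\Sigma V\prec CX$ and $\Sigma V'\prec CY$.

The new $\Psi$ depends only on $\Sigma u$ and $\Sigma v$, so we apply Lemma \ref{dual} to $\Sigma W$ and $\Sigma W'$. Since $\eta_0=1$, the bound $\E\|\Sigma W\|\ls2$ implies $\|x\|\ls2|x|_1$. By Lemma \ref{model}, $\E\|X\|\ls C\E\|\Sigma W\|+2\E|X^>|_1\ls C$, and similarly for $Y$.
\end{dwd}

\section{The union bound}

The functional $\ccD(T)$ still contains expected suprema of first order. We now remove them. A {\em test} is a function $Q(x,y)$ of the form $z_w(x)$, $z_w(y)$ or $Z_{\bB}(x,y)$. For $0<\tau\ls1/e$, a countable family of tests is {\em $\tau$-small} if there are $p_j\gs1$ such that
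$$
\sum_je^{-p_j}\ls1,\qquad\|Q_j(X,Y)\|_{p_j}\ls\tau.
$$
Then $\sum_j\P(|Q_j(X,Y)|>1)\ls e\tau$. Define
$$
M_\tau(T)=\inf\;\sup\big\{|\la x,Ay\ra|:\;A\in T,\;\;|Q_j(x,y)|\ls1\;\mbox{for all}\;j\big\},
$$
where the infimum is over $\tau$-small families. The laws enter this definition only through moments of scalar variables.

We need two more known results. First, let $D\subset\R^n$ be closed and of standard Gaussian measure greater than $5/6$. Then there are vectors $t_j$, $j\gs1$, with
\begin{equation}\label{convex}
|t_j|\ls\frac L{\sqrt{\log(j+2)}},\qquad\{v:\sup_j|\la t_j,v\ra|\ls1\}\subset4(D+D+D).
\end{equation}
Indeed, by \cite[Corollary 1.3]{HST} the right side contains a symmetric convex body of measure at least $1/2$, and the majorizing measure theorem provides the vectors for such a body \cite[Section 2.11]{Tal}. Our use of (\ref{convex}) for sums with positive coefficients follows an argument of Talagrand reproduced in \cite{HST}. Second, the comparison of weak and strong moments for regular variables \cite{LS} implies that for every seminorm
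\begin{equation}\label{LS}
\E\|X\|^2\ls C(\E\|X\|)^2.
\end{equation}

\begin{theo}\label{thm2}
Under the assumptions of Theorem \ref{thm1} there is $\tau_0(\kappa)>0$ such that for $0<\tau\ls\tau_0(\kappa)$
$$
\tfrac12S(T)\ls M_\tau(T)\ls C(\kappa,\tau)S(T).
$$
\end{theo}
\begin{dwd}
Apply (\ref{LS}) first in $X$ and then in $Y$. By the Paley--Zygmund inequality, $\max_A|\la X,AY\ra|\gs S(T)/2$ with probability at least $1/C$. If $e\tau<1/C$, this event meets the event on which all $|Q_j|\ls1$. This proves the left inequality.

We turn to the right one. Lemma \ref{model} for $\beta=1$ shows that for every $\beta$ we have $a\tilde X\prec C_1\beta g$, where $C_1$ depends only on $\kappa$. We take $\beta=\tau/(LC_1)$ with $L$ large, and let $C$ depend on $\kappa$ and $\tau$. Choose $k_*$ so that $\|X_i^>\|_p,\|Y_i^>\|_p\ls\tau$ for $p=\log(7m)$ and all $i$. Take the norms (\ref{norms}) for these $\beta$ and $k_*$. We use seven families of tests, each with $\sum e^{-p_j}\ls1/7$. One involves both variables, three involve $x$, and three analogous ones involve $y$. Let $(x,y)$ be a point at which all of them are bounded by one.

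The first family consists of the functions
$$
\frac{\tau Z_{\bD}(x,y)}{C(2^{n/2}\|\bD\|_{(2)}+2^n\|\bD\|_{(1)})},\qquad p=2^{n+3},
$$
where $\bD$ runs through the nonzero values of $\bD_n$, $n\gs0$. Lemma \ref{bern} gives the moment condition, and (\ref{B1}) gives $|Z_{\bB(A)}(x,y)|\ls CS(T)$. The second family consists of the coordinates $x_i^>$, with $p=\log(7m)$. A nonzero $x_i^>$ has modulus greater than one, so $x^>=0$. In view of (\ref{norms}) it remains to force $\|\tilde x\|\ls C$.

Write $\|u\|=\max_{w\in U}|\la w,u\ra|$ with $U$ finite. Since $\eta\ve\prec W$, we have $\E\max_w|\la w_k,\ve_k\ra|\ls2^{6k+1}$. Apply Proposition \ref{pro1} to the matrices $\diag w_k$ with $\theta=2^{7k}$, and keep the diagonal entries that correspond to $I$. This increases none of the three matrix norms. We obtain $w_k=\bar w_k+\sum_nd_{nk}$, where $d_{nk}=d_{nk}(w)$ takes at most $\exp(2^{n+2})$ values and
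$$
|\bar w_k|_1\ls L2^{13k},\qquad\sum_nc_{nk}\ls L2^{-k},\qquad c_{nk}=2^{-7k}2^{n/2}|d_{nk}|+2^n|d_{nk}|_\infty.
$$
Let $p=(k+1)2^{n+3}$. By the Bernstein inequality, (\ref{delta}) and (\ref{q}), both $\la d_{nk},\tilde X_k\ra$ and $\la d_{nk},\sigma_k\ra$ have $L_p$ norm at most $C(k+1)c_{nk}$. The third family consists of the nonzero functions $\tau\la d_{nk},\tilde x_k\ra/(C(k+1)c_{nk})$ with these exponents. It forces $|\la w-\bar w,\tilde x\ra|\ls C$ for all $w\in U$.

By (\ref{chain}), applied in each layer, $\E\max_w|\la w-\bar w,\sigma\ra|\ls C$. Since $\sigma\prec W$, also $\E\max_w|\la\bar w,\sigma\ra|\ls C$. Let
$$
\Phi(g)=\max_{w\in U}\sum_{i,k}|\bar w_{ik}|1_{|g_{ik}|>a_{ik}}.
$$
Symmetrization and the contraction inequality for random signs give
$$
\E\Phi(g)\ls\max_w\sum_{i,k}|\bar w_{ik}|q_{ik}+2\E\max_w|\la\bar w,\sigma\ra|\ls C_2,
$$
where $C_2=C_2(\kappa,\tau)$. The set $D=\{\Phi\ls7C_2\}$ is closed and has measure at least $6/7$. Take $t_j$ from (\ref{convex}). The fourth family consists of the functions $24\la t_j,a\tilde x\ra$, with $p_j=3\log(j+2)$. Their moments are at most $LC_1\beta\ls\tau$.

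These tests force $6a\tilde x=g^1+g^2+g^3$ with $g^1,g^2,g^3\in D$. If $k\gs1$ and $\tilde x_{ik}\ne0$, then $1/2<|\tilde x_{ik}|\ls1$, so $|g^r_{ik}|>a_{ik}$ for some $r$. Hence
$$
|\la\bar w,\tilde x\ra|\ls|\bar w_0|_1+\Phi(g^1)+\Phi(g^2)+\Phi(g^3)\ls C.
$$
Thus $\|\tilde x\|\ls C$, which completes the proof.
\end{dwd}

\section{Necessity of the assumptions}\label{necessity}

One might hope to avoid truncation by chaining with the true moments of the bilinear form instead of two distances. Define
$$
\ccD_{\rm lin}(T)=\inf\Big\{\max_{B\in T_1}\sum_n\|\la X,\Delta_n(B)Y\ra\|_{2^n}+\E\|X\|\,\E\|Y\|'\Big\},
$$
where the infimum is over all decompositions (\ref{lin}) and all chains for $T_1$. By (\ref{chain}) we always have $S(T)\ls L\ccD_{\rm lin}(T)$.

\begin{theo}\label{thm3}
Let all $X_i,Y_j$ be independent copies of a symmetric variable $\xi$ with variance one and all moments finite.

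\noindent
(a) The ratio $\ccD(T)/S(T)$ is bounded uniformly in $m$ and $T$ if and only if $\xi$ is regular.

\noindent
(b) If $\xi$ is regular, then $\ccD_{\rm lin}(T)/S(T)$ is bounded uniformly in $m$ and $T$ if and only if $\sup_{p\gs1}\|\xi\|_p/\sqrt p<\infty$.
\end{theo}
\begin{dwd}
Sufficiency follows from Theorem \ref{thm1} and from the proof of Corollary \ref{subg}. Below, constants may depend on the law of $\xi$ and on the assumed bound.

(a) Let $\chi(p)=\min\{u\gs1:\P(|\xi|>u)\ls e^{-p}\}$. Take $m=\lceil e^p\rceil$, let $T$ consist of the $m$ coordinate projections of rank one, and put $M=\E\max_i|X_i|$. Consider the coupling $Y_i=\ve_iX_i$. Lemma \ref{bern} applies to it, so (\ref{upper}) remains true. Take square roots in (\ref{adm}) and use the Cauchy--Schwarz inequality. This gives $M^2\ls C\ccD(T)\ls CS(T)$. For independent $X,Y$ and $u=\chi(2p/3)$, the H\"older inequality gives
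$$
S(T)\ls2uM+m\big(\E|\xi|1_{|\xi|>u}\big)^2\ls2uM+2\|\xi\|_4^2.
$$
Hence $M\ls Cu$. By the Markov inequality $\P(|\xi|\ls2M)^m\gs1/2$, so $\chi(p)\ls1+2M$. We have shown that $\chi(p)\ls C\chi(2p/3)$ for all $p>0$. By iteration $\P(|\xi|>Cs^C\chi(p))\ls e^{-sp}$ for $s\gs1$. Integrating this bound we get $\|\xi\|_{2p}\ls C\chi(p)$ for $p\gs1$. Finally $\chi(p)\ls\max\{1,e\|\xi\|_p\}\ls C\|\xi\|_p$.

(b) Let $p$ be even and suppose that $m=\lfloor\|\xi\|_p^2\rfloor\gs p$. By the Carath\'eodory theorem there is a random vector $s\in\{-1,1\}^m$ that takes at most $(em/p)^p$ values and has the same moments as $\ve$ up to order $p$. Let $T$ be the set of values of $\diag s$. Conditioning on the moduli of the variables we get
$$
S(T)\ls L\sqrt{mp\log(em/p)}.
$$
We claim that for every matrix $B$ and every $q=2^n$
\begin{equation}\label{sdom}
\Big\|\sum_iB_{ii}s_i\Big\|_q\ls C\Big\|\sum_iB_{ii}X_iY_i\Big\|_q\ls C\|\la X,BY\ra\|_q.
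\end{equation}
For the second inequality replace $(X_i,Y_i)$ by $(\ve_iX_i,\ve_iY_i)$ and average over $\ve$. For $q\ls p$ the first one follows from the equality of moments and the Jensen inequality, together with the Khintchine inequality if $q=1$. For $q>p$ it holds because $m\ls\|\xi\|_q^2=\|X_iY_i\|_q$.

Consider a decomposition (\ref{lin}) and write $\diag s=B+N$, so that
$$
m=\sum_iB_{ii}s_i+\sum_iN_{ii}s_i.
$$
By (\ref{sdom}) and (\ref{chain}), the expectation of the first sum is at most $C$ times the chaining term in $\ccD_{\rm lin}$. For fixed $s$ the second sum equals $\E\la X,N(\diag s)X\ra$. By the Cauchy--Schwarz inequality and (\ref{LS}) this is at most $C\,\E\|X\|\,\E\|Y\|'$. Therefore
$$
m\ls C\ccD_{\rm lin}(T)\ls C\sqrt{mp\log(em/p)},
$$
and so $m\ls Cp$. Thus $\|\xi\|_p^2\ls Cp$ for all even $p$.
\end{dwd}

\section{Square estimation and compressed sensing}

Finally we return to forms in a single vector. Here $Y$ is an independent copy of $X$.

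\begin{coro}\label{squares}
Let $X_1,\dots,X_m$ be independent symmetric variables of variance one that satisfy (\ref{reg}). Let $T$ be a finite set of symmetric matrices, and let $T^0$ be obtained from $T$ by replacing the diagonals by zero. Then, up to constants depending on $\kappa$,
$$
\E\max_{A\in T}|\la X,AX\ra-\tr A|\sim\ccD(T^0)+\E\max_{A\in T}\Big|\sum_iA_{ii}(X_i^2-1)\Big|.
$$
If moreover $\E|X_i^2-1|\gs1/\kappa$ for all $i$, then the left side is comparable with $\ccD(T)$ and with $M_{\tau_0}(T)$.
\end{coro}
\begin{dwd}
Averaging over the signs of the $X_i$ shows that the left side dominates its diagonal part. It is therefore comparable with the sum of its diagonal and off-diagonal parts. By decoupling \cite[Theorem 3.1.1]{PG} the off-diagonal part is comparable with $S(T^0)$, and Theorem \ref{thm1} gives the first claim.

In the same way $S(T)\sim S(T^0)+\E\max_A|\sum_iA_{ii}X_iY_i|$. Under the additional assumption
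$$
\|X_i^2-1\|_p\sim\|X_i\|_p^2=\|X_iY_i\|_p\;\;\mbox{for all}\;p\gs1.
$$
So $\ve_i(X_i^2-1)$ and $X_iY_i$ are regular, and by Lemma \ref{dom}(b) each is dominated by a multiple of the other. By symmetrization the two diagonal parts are comparable. The left side is thus comparable with $S(T)$, and we apply Theorems \ref{thm1} and \ref{thm2}.
\end{dwd}

Let $\Theta$ be a measurement matrix whose entries are linear functions of $X$. It may have independent entries, or be block diagonal or partial circulant. For a signal $t$ write $\Theta t=R_tX$ with a deterministic matrix $R_t$. Then
$$
|\Theta t|^2-\E|\Theta t|^2=\la X,R_t^TR_tX\ra-\tr R_t^TR_t.
$$
Corollary \ref{squares} gives the order of the expected distortion of $\Theta$ on any finite set of signals. Taking the supremum over finite sets of sparse unit vectors, it gives the order of the expected restricted isometry constant whenever $\E|\Theta t|^2=|t|^2$. The estimates of \cite{MPT}, \cite{Bed} and \cite{KMR} bound these quantities from above for subgaussian variables. Corollary \ref{squares} bounds them from both sides for independent regular variables, including the exponential and Weibull ones.

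\begin{thebibliography}{99}

\footnotesize

\bibitem{Bed} \textsc{Bednorz, W.} (2014), Concentration via chaining method and its applications. arXiv preprint.
\bibitem{BL} \textsc{Bednorz, W. and Lata\l a, R.} (2014), On the boundedness of Bernoulli processes. \textit{Ann. of Math.} {\bf 180}, 1167--1203.
\bibitem{BM} \textsc{Bednorz, W. and Martynek, R.} (2022), The suprema of infinitely divisible processes. \textit{Ann. Probab.} {\bf 50}, 397--417.
\bibitem{BMM} \textsc{Bednorz, W., Martynek, R. and Meller, R.} (2026), Operator-norm Sudakov minoration for Gaussian chaos of order two. arXiv:2609.23558.
\bibitem{PG} \textsc{de la Pe\~na, V. and Gin\'e, E.} (1999), Decoupling: from dependence to independence. \textit{Springer}.
\bibitem{HWW} \textsc{Hu, X., Wang, H. and Wu, X.} (2026), The decomposition theorem for canonical processes with log-concave tails. arXiv:2609.24301.
\bibitem{HST} \textsc{Hua, D., Song, A. and Tudose, S.} (2026), On Talagrand's convexity conjecture. arXiv:2605.10908.
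\bibitem{KMR} \textsc{Krahmer, F., Mendelson, S. and Rauhut, H.} (2014), Suprema of chaos processes and the restricted isometry property. \textit{Comm. Pure Appl. Math.} {\bf 67}, 1877--1904.
\bibitem{Lat} \textsc{Lata\l a, R.} (1999), Tail and moment estimates for some types of chaos. \textit{Studia Math.} {\bf 135}, 39--53.
\bibitem{LS} \textsc{Lata\l a, R. and Strzelecka, M.} (2018), Comparison of weak and strong moments for vectors with independent coordinates. \textit{Mathematika} {\bf 64}, 211--229.
\bibitem{Led} \textsc{Ledoux, M.} (2001), The concentration of measure phenomenon. \textit{American Mathematical Society}.
\bibitem{Liu} \textsc{Liu, J.} (2026), Simple and sharp generalization bounds via lifting. Preprint.
\bibitem{Mel} \textsc{Meller, R.} (2026), Moment estimates for chaoses with regular moment growth. arXiv:2610.05829.
\bibitem{MPT} \textsc{Mendelson, S., Pajor, A. and Tomczak-Jaegermann, N.} (2007), Reconstruction and subgaussian operators in asymptotic geometric analysis. \textit{Geom. Funct. Anal.} {\bf 17}, 1248--1282.
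\bibitem{PZ} \textsc{Pathak, R. and Zhivotovskiy, N.} (2026), A remark on the majorizing measures theorem for general processes. arXiv:2606.03973.
\bibitem{RV} \textsc{Rudelson, M. and Vershynin, R.} (2013), Hanson--Wright inequality and sub-gaussian concentration. \textit{Electron. Commun. Probab.} {\bf 18}, no. 82.
\bibitem{Tal} \textsc{Talagrand, M.} (2021), Upper and lower bounds for stochastic processes: decomposition theorems. Second edition. \textit{Springer}.
\bibitem{vH} \textsc{van Handel, R.} (2025), On the subgaussian comparison theorem. Preprint.
\bibitem{Zha} \textsc{Zhao, G.} (2026), Fixed splits for Banach-valued chaoses. arXiv:2612.04243.

\end{thebibliography}
\end{document}
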